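# The Price of Control Areas in Automatic Generation Control: Tight Steady-State Bounds for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid automatic generation control (AGC) of Li, Zhao, and Chen limits the spread of disturbances by making each control area cover its own load change at least cost. We determine how much this design can lose when the areas are drawn in the best way. We study steady states of a linear lossless network with quadratic costs, no capacity limits, and random loads. Performance is expected generation cost plus a quadratic measure of line loading. With suitable areas, the hybrid AGC is within a factor min{n, 2√H} of every controller, where n is the number of buses and H measures the mismatch between load variability and generator flexibility. Examples show that the order min{n, √H} cannot be improved by any choice of areas and sharing rules, and that the worst case over all H is exactly n. For identical generators and uncorrelated loads, the worst-case loss of the best areas and sharing rules is Θ(n^{1/3}). The optimum used for comparison is reached by adding one local term to the economic AGC.**

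***Index Terms*—Automatic generation control, control areas, economic dispatch, performance limits, random spanning forests.**

## I. Introduction

A load change can be covered nearby, which spares the transmission lines, or by the cheapest generators, which saves fuel. Li, Zhao, and Chen [1] treat both choices as primal-dual dynamics. In their model of the conventional AGC, every bus covers its own load change. Their economic AGC solves the economic dispatch (ED) problem of the whole network. Because the resulting transfers may endanger lines, they also propose a hybrid AGC that solves ED separately in each control area. They prove convergence and leave the choice of areas to the operator.

This raises a quantitative question. If the areas are chosen as well as possible, how much better could another controller balance cost against line loading? We call this ratio the price of control areas. In the steady-state linear-quadratic model of Section II, we prove three results.

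1. Even for correlated loads, some partition into connected areas gives the hybrid AGC a price of at most $\min\{n,2\sqrt H\}$. Here $H$ is the condition number of the second-moment matrix of the loads, normalized by the cost coefficients.
2. The bound $n$ is exact, and the combined bound is tight within a factor of four. The examples apply to every scheme in which each area responds to, and covers, its total load change. Retuned participation factors and disconnected areas therefore do not remove the loss.
3. For identical generators and uncorrelated loads, the worst-case price of this larger class of schemes is $\Theta(n^{1/3})$. The lower bound applies to the hybrid AGC. The upper bound uses unequal participation factors and possibly disconnected areas.

The loss arises because sharing within an area is mutual. A bus with expensive generation may need a little help from many neighbors. It gets this help only if they join its area, and they must then exchange their own disturbances as well.

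### A. Literature Review

Mallada, Zhao, and Low [2] use virtual flows to enforce given interchange schedules and line limits. Stegink, De Persis, and van der Schaft [3] include transmission costs in primal-dual frequency control, and our benchmark controller is an instance of that idea. Simpson-Porco [4] studies the dynamic performance of AGC for given areas. The design of market zones has been studied with data, for example in [5]. We know of no earlier worst-case comparison between the best control areas and unrestricted dispatch.

Our main tool for the hybrid AGC is the random spanning forest [6], [7]. Pilavcı *et al.* [8] show that averaging over its trees gives an unbiased estimate of a graph smoother, and they compute the mean squared error. We need that error in a different norm, the one given by line flows. For this we use a determinant identity of the type studied by Kassel and Lévy [9]. The resulting factor $n$ parallels the loss bound for volume-sampled regression [10]. The special case $H=1$ follows quickly from [8] and resembles an identity for column subset selection [11]. Clustering by effective resistance, which we use in Section V, is studied with a different objective in [12]. Our contribution is the tight dependence of the price on the loads and generators.

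Section II sets up the problem, and Section III gives the lower bounds. Sections IV and V prove the matching upper bounds. Section VI works out a ten-bus example.

## II. System Model

### A. Generation Cost and Line Loading

Let $(\mathcal N,\mathcal E)$ be a connected network with $n$ buses, incidence matrix $N$, and line coefficients $B_e>0$. As in [1], the network is lossless and linearized, there are no capacity limits, and variables are deviations from an operating point.

Let $d\in\mathbb R^n$ be the load change and $p\in\mathbb R^n$ the steady-state generation change. Restoring nominal frequency requires $\mathbf 1^Tp=\mathbf 1^Td$, and we call such a pair *balanced*. The line flows are determined by $NP=p-d$ and $P=\operatorname{diag}(B)N^T\theta$ for some angles $\theta$.

Generator $j$ has cost $p_j^2/(2a_j)$, where $a_j>0$ is its flexibility. For a weight $q>0$, define
$$J(d,p)=\sum_j\frac{p_j^2}{a_j}+q\sum_e\frac{P_e^2}{B_e}.$$
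We call the two terms *cost* and *loading*. The loading has the same form as the line term in the Lyapunov function of [1]. Other line weights are treated in Proposition 8.

Put $A=\operatorname{diag}(a_j)$ and $b_e=B_e/q$, and let $L$ be the Laplacian with weights $b_e$. Then
$$J(d,p)=p^TA^{-1}p+(p-d)^TL^+(p-d),\tag{1}$$
which is a positive semidefinite quadratic form on balanced pairs.

The load is random, with $0<\mathbb E\|d\|^2<\infty$. Set
$$z=A^{-1/2}d,\qquad \Sigma=\mathbb E\,zz^T,\qquad H=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma),$$
with $H=\infty$ if $\Sigma$ is singular. Loads are *uncorrelated* if $\mathbb E\,d_id_j=0$ for $i\ne j$. In that case, $H$ is the ratio of the largest to the smallest value of $\mathbb E\,d_j^2/a_j$.

### B. Area-Based Control

For $T\subseteq\mathcal N$, write $d(T)=\sum_{j\in T}d_j$, and define $a(T)$ likewise. An *area-based rule* consists of a partition of $\mathcal N$ and measurable functions $f_j$ such that, in each area $T$,
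$$p_j=f_j(d(T))\quad(j\in T),\qquad \sum_{j\in T}f_j(s)=s.$$
The rule may depend on the distribution of $d$, but it is fixed before $d$ is drawn. This class includes conventional AGC with any participation factors.

The hybrid AGC communicates along the lines inside each area, so its areas are taken to be connected. By [1, Lemma 6], its steady state is
$$p_j=\frac{a_j}{a(T)}\,d(T),\qquad j\in T.\tag{2}$$
Singleton areas give the conventional AGC of [1], and a single area gives the economic AGC.

Let $J^*=\mathbb E\min_pJ(d,p)$, where the minimum is over balanced $p$. No controller that restores frequency can do better, even if it is centralized and nonlinear. Define
$$\rho_{\rm area}=\inf_{\text{area-based rules}}\frac{\mathbb EJ}{J^*},\qquad \rho_{\rm hyb}=\min_{\text{rules (2), connected areas}}\frac{\mathbb EJ}{J^*}.$$
Then $1\le\rho_{\rm area}\le\rho_{\rm hyb}$.

### C. The Benchmark

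Let $\tilde L=A^{-1/2}LA^{-1/2}$, with unit null vector $v_0$. Write $X=\tilde L^+=\sum_{i=1}^{n-1}x_iv_iv_i^T$, with $x_i>0$ and the $v_i$ orthonormal. For $t>0$, put
$$K_t=t(\tilde L+tI)^{-1}=v_0v_0^T+\sum_{i\ge1}\frac{tx_i}{1+tx_i}v_iv_i^T.$$

*Proposition 1:* The minimum of $J(d,\cdot)$ is $z^TK_1z=d^T(A+L)^{-1}d$, attained at $p^*=A(A+L)^{-1}d$. Hence $J^*=\operatorname{tr}(\Sigma K_1)$.

*Proof:* With $y=A^{-1/2}p$, we have
$$J=\|y\|^2+(y-z)^TX(y-z),\tag{3}$$
and balance means $v_0^Ty=v_0^Tz$. Minimizing separately along each $v_i$ gives $y=K_1z$ and the stated value. ■

This optimum can be reached within the architecture of [1]. Assume the tuning used there: the frequency bias equals the damping, and the product of droop, integral gain, and inertia is below one. Consider
$$\begin{aligned}
M\dot\omega&=p-d-D\omega-NP,& \dot P&=\operatorname{diag}(B)N^T\omega,\\
\dot p_j&=-\epsilon_{P_j}(p_j/a_j+\omega_j+\mu_j),& \dot\mu_j&=\epsilon_{\mu_j}(p-d-N\gamma)_j,\\
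\dot\gamma_e&=\epsilon_{\gamma_e}\big((N^T\mu)_e-\gamma_e/b_e\big).
\end{aligned}\tag{4}$$
Here $\omega$ is the frequency deviation, $M$ and $D$ are positive diagonal matrices, and the gains are positive. Without the local leak $-\gamma_e/b_e$, this is the economic AGC [1, (11)].

*Proposition 2:* If the initial flows come from bus angles, every solution of (4) converges, with $\omega\to0$ and $p\to p^*$.

*Proof:* See Appendix A. ■

## III. Lower Bounds for Area-Based Control

Both examples use a star with hub $0$ and $m=n-1$ leaves. The hub has flexibility $1$, each leaf has flexibility $a$, and each line has $b_e=b$. The loads are independent centered Gaussians, with variance $H\ge1$ at the hub and $a$ at each leaf. Thus $\Sigma=\operatorname{diag}(H,1,\dots,1)$.

Put $\beta=ab/(a+b)$. Let each leaf cover its own load and a fraction $\beta/(1+m\beta)$ of the hub's load, and let the hub cover the rest. Evaluating this dispatch gives
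$$J^*\le m+\frac{H}{1+m\beta}.\tag{5}$$

Now take any area-based rule. Let leaf $j$ lie in an area whose total load $s$ has variance $V$. The variable $d_j-as/V$ is independent of $s$, while $p_j$ is a function of $s$. Therefore the flow on the line of leaf $j$ satisfies
$$\mathbb E(p_j-d_j)^2=\mathbb E\Big(p_j-\frac{as}{V}\Big)^2+a\Big(1-\frac aV\Big).\tag{6}$$

*Theorem 3:* For all $n\ge2$, $1\le H<\infty$, and $\varepsilon>0$, there is a star with identical lines, independent loads, and mismatch $H$ such that
$$\rho_{\rm area}\ge\frac{n(H+n-1)}{H+n(n-1)}-\varepsilon.$$

*Proof:* Take $b=1$. There are three kinds of partition.

- Some area contains two leaves. Then $V\ge2a$ in that area, and (6) gives $\mathbb EJ\ge a/2$.
- All areas are singletons. Then $\mathbb EJ=m+H$.
- One area consists of the hub and one leaf, and the others are singletons. The singletons contribute $m-1$. By the Cauchy–Schwarz inequality, the pair has expected cost at least $\mathbb Es^2/(1+a)\ge1$. By (6), its line contributes at least $aH/(a+H)$.

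In all cases,
$$\mathbb EJ\ge\min\Big\{\frac a2,\ m+\frac{aH}{a+H}\Big\}.\tag{7}$$
As $a\to\infty$, the right side of (7) tends to $m+H$, and that of (5) tends to $m+H/n$. Their ratio is the stated fraction. ■

*Remark:* If $a=H$ and $b=1$, the loads are identically distributed. Then (5) and (7) give $\liminf_{H\to\infty}\rho_{\rm area}\ge n/2$. So unequal generators alone can cause a loss linear in $n$. The next theorem shows that unequal loads alone can also cause an unbounded loss.

*Theorem 4:* For every $n\ge2$, there is a star with identical generators, identical lines, and independent loads such that $\rho_{\rm area}\ge(n-1)^{1/3}/3$.

*Proof:* Put $r=m^{1/3}$. We may assume $r\ge3$, since $\rho_{\rm area}\ge1$. Take $a=1$, $b=r^{-2}$, and $H=r^4$. Then $1+m\beta=1+r^3/(1+r^2)\ge r$, so (5) gives $J^*\le2r^3$.

Suppose that the hub's area contains $k$ leaves. Its total load $s$ has variance $V=H+k$. For these leaves, put $u_j=p_j-s/V$. Since $p_0+\sum_ju_j=Hs/V$, the Cauchy–Schwarz inequality gives
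$$p_0^2+\sum_j\frac{u_j^2}{b}\ge\frac{(Hs/V)^2}{1+kb}.$$
Together with (6), this yields
$$\mathbb EJ\ge\frac kb\Big(1-\frac1V\Big)+\frac{H^2}{V(1+kb)}.$$
Both $1-1/V$ and $H/V$ are at least $3/4$, and $k/b=Hkb$. Hence
$$\mathbb EJ\ge\frac{3H}4\Big(kb+\frac1{1+kb}\Big)\ge\frac{3r^4}4.$$
It follows that $\rho_{\rm area}\ge3r/8$. ■

## IV. Choosing the Areas of the Hybrid AGC

We now show that the hybrid AGC matches Theorem 3 up to a constant factor. In the coordinates of (3), rule (2) reads $y=\Pi z$. Here $\Pi$ is the orthogonal projection onto the span of the vectors $A^{1/2}\mathbf 1_T$, one for each area.

For $t>0$, draw a spanning forest $F$ with probability
$$\Pr(F)\ \propto\ \prod_{e\in F}b_e\prod_{T\text{ component of }F}t\,a(T),\tag{8}$$
independently of the load. Use its components as the areas, which are then connected.

*Lemma 5:* Under (8), $\mathbb E\,\Pi=K_t$. Moreover, for all fixed vectors $u$ and $z$,
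$$\operatorname{Var}(u^T\Pi z)\le\big(u^T(I-K_t)u\big)\big(z^TK_tz\big).\tag{9}$$

*Proof:* The mean formula is due to [8]. Appendix B proves both statements. ■

*Theorem 6:* For every network and load distribution of Section II,
$$\rho_{\rm hyb}\le\min\{n,\,2\sqrt H\}.$$

*Proof:* It suffices to prove each bound on average over a random partition.

*1) The bound $n$.* Take $t=1$ and fix $z$. The mean cost is $\mathbb E\|\Pi z\|^2=z^TK_1z$. Put $\kappa_i=x_i/(1+x_i)$, so that $x_i(1-\kappa_i)=\kappa_i$. By Lemma 5, the mean loading along $v_i$ satisfies
$$x_i\,\mathbb E\big(v_i^T(I-\Pi)z\big)^2\le(1-\kappa_i)\kappa_i(v_i^Tz)^2+\kappa_i\,z^TK_1z\le z^TK_1z.$$
The last step uses $\kappa_i(v_i^Tz)^2\le z^TK_1z$. Adding the cost and the $n-1$ loading terms gives $\mathbb EJ\le n\,z^TK_1z$. Now average over $z$.

*2) The bound $2\sqrt H$.* Let $r=\sqrt H<\infty$, and scale the loads so that $I\preceq\Sigma\preceq r^2I$. Take $t=r$. Since $K_r\preceq rK_1$, the mean cost $\operatorname{tr}(\Sigma K_r)$ is at most $rJ^*$.

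Put $\Delta=\Pi-K_r$ and $s_i=v_i^T\Sigma v_i\ge1$. Because $\Pi^2=\Pi$,
$$\mathbb E\Delta=0,\qquad \mathbb E\Delta^2=K_r-K_r^2=\sum_{i\ge1}\frac{rx_i}{(1+rx_i)^2}v_iv_i^T.$$
The mean loading is therefore
$$S=\sum_{i\ge1}\frac{s_ix_i}{(1+rx_i)^2}+\mathbb E\operatorname{tr}(X\Delta\Sigma\Delta).$$

We split $X$ at the level $\xi=1-1/r$. Let $X_+=\sum_{i\ge1}(x_i-\xi)_+v_iv_i^T$, so that $X\preceq\xi I+X_+$. Using $\Sigma\preceq r^2I$ on the second part only, we obtain
$$\operatorname{tr}(X\Delta\Sigma\Delta)\le\xi\operatorname{tr}(\Sigma\Delta^2)+r^2\operatorname{tr}(X_+\Delta^2).$$
Since $1+\xi r=r$ and $s_i\ge1$, it follows that
$$S\le\sum_{i\ge1}\frac{r s_ix_i}{(1+rx_i)^2}\big[1+r^2(x_i-\xi)_+\big].\tag{10}$$

For $x\ge0$, the quantity $(1+rx)^2/(1+x)$ is at least $1$. It also satisfies
$$\frac{(1+rx)^2}{1+x}=r+r^2(x-\xi)+\frac{(r-1)^2}{1+x}\ge1+r^2(x-\xi).$$
Hence it bounds the bracket in (10), and
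$$S\le r\sum_{i\ge1}\frac{s_ix_i}{1+x_i}\le rJ^*.$$
Cost and loading together are at most $2rJ^*$. ■

*Corollary 7:* Consider all instances with at most $n$ buses and mismatch at most $H$. The suprema of $\rho_{\rm area}$ and $\rho_{\rm hyb}$ both lie between
$$\tfrac12\min\{n,\sqrt H\}\quad\text{and}\quad\min\{n,2\sqrt H\}.$$
If the mismatch is unrestricted, both suprema equal $n$.

*Proof:* The upper bounds are Theorem 6. Put $k=\min\{n,\lceil\sqrt H\rceil\}$. The lower bound is trivial if $k=1$. Otherwise, apply Theorem 3 with $k$ buses. Since $k-1\le\sqrt H$, its fraction is at least
$$\frac{k\sqrt H}{k+\sqrt H}\ge\tfrac12\min\{n,\sqrt H\}.$$
For the last claim, let $H\to\infty$ in Theorem 3. ■

*Remark:* The constant $2$ cannot be lowered at $H=1$. Take the complete graph with $a_j=1$, $b_e=1/n$, and $\Sigma=I$. Then $X=I-v_0v_0^T$, every partition gives $\mathbb EJ=n$ under (2), and $J^*=(n+1)/2$.

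*Remark:* Wilson's algorithm samples (8) exactly [6], [8]. By Markov's inequality, a single draw is within twice the corresponding bound with probability at least $1/2$. The draw needs no information about the loads other than $H$.

On a tree, the flows do not depend on $B$, so Theorem 6 holds for arbitrary positive line weights. On meshed networks we have the following extension.

*Proposition 8:* Replace the loading by $\sum_ew_eP_e^2/b_e$, where $1\le w_e\le W$, in both $J$ and $J^*$. Then $\rho_{\rm hyb}\le8\sqrt{HW}$.

*Proof:* See Appendix C. ■

## V. Identical Generators

We now show that the exponent $1/3$ in Theorem 4 is the right one for area-based rules with uncorrelated loads. Scaling $A$ and $L$ by a common factor does not change the prices, so we take $A=I$. Put
$$G=(I+L)^{-1},\qquad g_j=G_{jj},\qquad r=n^{1/3}.$$
Let $e_j$ be the $j$th unit vector, and let $R_{uv}=(e_u-e_v)^TL^+(e_u-e_v)$ be the effective resistance. For a unit load at $c$, the optimal dispatch is $Ge_c$ and has value $g_c$. Serving that load from bus $v$ alone has value $J(e_c,e_v)=1+R_{cv}$.

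*Lemma 9:* For all buses $c,v$ and all $V\subseteq\mathcal N$:

(a) $\sum_uG_{cu}=1$ and $0<G_{cv}\le\min\{g_c,g_v\}$. In particular, $g_c\le1$.

(b) $G_{cv}R_{cv}\le g_cg_v$.

(c) $J\big(\sum_{u\in V}G_{cu}\,(e_c,e_u)\big)\le g_c$.

*Proof:* See Appendix D. ■

A bus with $g_j>1/r$ loses at most a factor $r$ by forming its own area. Call the other buses *dependent*, and scan them in nondecreasing order of $g_j$. If some earlier *center* $c$ has $R_{jc}<8rg_j$, set $c(j)=c$. Otherwise, make $j$ a center and set $c(j)=j$. For dependent buses $j$ and distinct centers $c,c'$, this gives
$$g_{c(j)}\le g_j,\qquad R_{j,c(j)}\le8rg_j,\qquad R_{cc'}\ge8r\max\{g_c,g_{c'}\}.\tag{11}$$

The main step is to show that the centers compete very little for generators.

*Lemma 10:* There are sets $V_c\subseteq\mathcal N$, one for each center, with the following properties.

- Every bus lies in at most three of the sets.
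- $\sum_{v\in V_c}G_{cv}\ge1/4$ for each center $c$.
- $R_{cv}\le4r^2$ for all $v\in V_c$.

*Proof:* Let $\mathcal S$ be a nonempty set of centers. For $c\in\mathcal S$, let $h_c$ equal $1$ at $c$ and $0$ on $\mathcal S\setminus\{c\}$, with $Lh_c=0$ outside $\mathcal S$. These functions are nonnegative and sum to $\mathbf 1$. Hence the sets $U_c=\{v:h_c(v)>1/2\}$ are disjoint.

The numbers $\hat b_{cc'}=-(Lh_c)_{c'}\ge0$ are the line weights of the Kron reduction onto $\mathcal S$, and $\delta_c=(Lh_c)_c$ are its weighted degrees. The reduced network is connected and has the same effective resistances [13]. Foster's theorem [14] therefore gives $\sum_{\{c,c'\}}\hat b_{cc'}R_{cc'}=|\mathcal S|-1$. By (11),
$$\sum_{c\in\mathcal S}g_c\delta_c=\sum_{\{c,c'\}}\hat b_{cc'}(g_c+g_{c'})<\frac{|\mathcal S|}{4r}.$$
So fewer than $|\mathcal S|/r$ centers have $g_c\delta_c>1/4$. For each of the others,
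$$1=e_c^TG(I+L)h_c\le\sum_vG_{cv}h_c(v)+g_c\delta_c,$$
because $Lh_c\le0$ away from $c$. Thus $\sum_vG_{cv}(1-h_c(v))\le1/4$, which implies $\sum_{v\in U_c}G_{cv}\ge1/2$.

Start with $\mathcal S$ equal to the set of all centers. Assign $U_c$ to every center with $g_c\delta_c\le1/4$, remove these centers from $\mathcal S$, and repeat. After three rounds, fewer than $n/r^3=1$ centers remain. Each bus lies in at most one assigned set per round.

Finally, let $V_c=\{v\in U_c:R_{cv}\le4r^2\}$. By Lemma 9(b), each discarded bus has $G_{cv}\le g_c/(4r^2)\le1/(4n)$. The discarded weight is therefore at most $1/4$. ■

*Theorem 11:* If the generators are identical and the loads are uncorrelated, then $\rho_{\rm area}\le10^4\,n^{1/3}$. The bound is achieved with constant nonnegative participation factors, on areas that need not be connected.

*Proof:* Let $\alpha^{(j)}$ be the vector of participation factors of the area containing $j$, so that $p=\sum_jd_j\alpha^{(j)}$. Since the loads are uncorrelated,
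$$\mathbb EJ=\sum_j\mathbb E[d_j^2]\,J(e_j,\alpha^{(j)}),\qquad J^*=\sum_j\mathbb E[d_j^2]\,g_j.$$
It suffices to construct a random rule with $\mathbb E\,J(e_j,\alpha^{(j)})\le10^4rg_j$ for every $j$.

*1) Construction.* For $v\in V_c$, put
$$t_{cv}=\frac{G_{cv}(1+R_{cv})}{6rg_c}.$$
Lemma 9 gives
$$G_{cv}(1+R_{cv})\le2\min\{g_c,g_v\},\tag{12}$$
so $t_{cv}\le1/3$. Independently for each bus $v$, let $v$ be *recruited* by at most one center, choosing $c$ with probability $t_{cv}$ when $v\in V_c$. Lemma 10 makes this possible. Let $\chi_{cv}$ be the indicator of this choice, and define
$$y_c=\sum_{v\in V_c}\chi_{cv}\frac{G_{cv}}{t_{cv}}e_v,\qquad Y_c=\mathbf 1^Ty_c,\qquad Z_c=J(Y_ce_c,y_c).$$

Center $c$ *fails* if $Y_c<1/8$. Otherwise it receives an area, consisting of its recruits and of the unrecruited dependent buses $j$ with $c(j)=c$. This area uses the participation factors $y_c/Y_c$. Every remaining bus forms a singleton area and has value $J(e_j,e_j)=1$.

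Since $J$ is a positive semidefinite quadratic form, a bus $j$ in the area of $c$ has
$$J(e_j,y_c/Y_c)\le2R_{jc}+2J(e_c,y_c/Y_c)\le2R_{jc}+128Z_c.\tag{13}$$

*2) Estimates for one center.* We have $\mathbb EY_c\ge1/4$ and $\operatorname{Var}Y_c\le\sum_{v\in V_c}G_{cv}^2/t_{cv}\le6rg_c$. By Chebyshev's inequality,
$$\Pr(c\text{ fails})\le384rg_c.\tag{14}$$
This bound also holds conditionally on $\chi_{cj}=1$, since that condition can only increase $Y_c$. By independence and Lemma 9(c),
$$\mathbb EZ_c\le g_c+\sum_{v\in V_c}\frac{G_{cv}^2}{t_{cv}}(1+R_{cv})\le7rg_c.\tag{15}$$
The same estimate holds when one bus $j$ is omitted from the sum defining $y_c$, and the remaining sum is independent of $\chi_{cj}$. Separating the term of $j$ gives
$$\mathbb E[\chi_{cj}Z_c]\le14rg_ct_{cj}+12rg_cG_{cj}\le17g_j,\tag{16}$$
where we used (12) and $rg_c\le1$.

*3) Estimates for one bus.* We split $\mathbb E\,J(e_j,\alpha^{(j)})$ according to who recruits $j$.

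Consider first the event that $j$ is unrecruited. If $j$ is not dependent, this event contributes at most $1\le rg_j$. If $j$ is dependent, (11) and (13)–(15) bound its contribution by
$$(16+896+384)\,rg_j=1296\,rg_j.$$

Next consider the event that $c$ recruits $j$. By Lemmas 9(b) and 10,
$$t_{cj}R_{cj}\le\frac{g_j(1+4r^2)}{6r}\le rg_j.$$
By (12)–(14) and (16), this event contributes at most
$$2t_{cj}R_{cj}+128\cdot17g_j+384rg_ct_{cj}\le(2r+2304)g_j.$$

At most three centers can recruit $j$. The total is at most $(1302r+6912)g_j\le10^4rg_j$. ■

Theorems 4 and 11 together show that the worst-case value of $\rho_{\rm area}$ is $\Theta(n^{1/3})$ for identical generators and uncorrelated loads. We have not optimized the constant.

## VI. Case Study

Take the star of Section III with $m=9$, $b=1$, and $a=H=100$, so that all ten loads have the same distribution. Suppose that the hub's area contains $k$ leaves, and put $w=1+ka$. Direct evaluation of (2) gives
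$$\text{cost}=m-k+\frac{H+ka}{w},\qquad \text{loading}=k\Big(a-\frac{a^2}{w}+\frac{a^2(H-1)}{w^2}\Big).$$
The best choice is $k=1$. Table I lists the expected values, with the last row computed from Proposition 1.

TABLE I
EXPECTED STEADY-STATE PERFORMANCE

| Controller | Cost | Loading | Total |
|---|---|---|---|
| Conventional AGC ($k=0$) | 109.00 | 0 | 109.00 |
| Best hybrid AGC ($k=1$) | 9.98 | 98.04 | 108.02 |
| Economic AGC ($k=9$) | 1.11 | 811.09 | 812.20 |
| Economic AGC with leak (4) | 9.95 | 9.06 | 19.01 |

Controller (4) has about the same cost as the best hybrid AGC, with less than a tenth of its line loading. It achieves this by giving up fixed interchanges. The hub draws a small amount from every leaf, while each leaf keeps almost all of its own disturbance.

## VII. Conclusion

In the steady-state linear-quadratic model, the worst-case price of control areas is $\Theta(\min\{n,\sqrt H\})$, and the hybrid AGC attains this order. Well-chosen areas are thus nearly optimal when load variability is matched to local flexibility. Otherwise, no redrawing of areas or retuning of shares need come close to the optimum.

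Two questions remain open. The first is the exact constant in the square-root law. The second is whether Theorem 11 also holds with connected areas and the equal shares of (2).

## Appendix

### A. Proof of Proposition 2

Put $\mu^*=-(A+L)^{-1}d$, $\omega^*=0$, and $P^*=\gamma^*=\operatorname{diag}(b)N^T\mu^*$. Then $p^*=-A\mu^*$ and $NP^*=L\mu^*=p^*-d$, so this point is an equilibrium of (4). Mark deviations from it with a tilde. Following [1], let
$$U=\frac12\sum_j\Big(M_j\omega_j^2+\frac{\tilde p_j^2}{\epsilon_{P_j}}+\frac{\tilde\mu_j^2}{\epsilon_{\mu_j}}\Big)+\frac12\sum_e\Big(\frac{\tilde P_e^2}{B_e}+\frac{\tilde\gamma_e^2}{\epsilon_{\gamma_e}}\Big).$$
The cross terms in its derivative cancel, leaving
$$\dot U=-\omega^TD\omega-\tilde p^TA^{-1}\tilde p-\sum_e\tilde\gamma_e^2/b_e.$$
On a trajectory with $\dot U\equiv0$, the equations for $p$ and $\omega$ give $\tilde\mu=0$ and $N\tilde P=0$. Since $\tilde P$ stays in the range of $\operatorname{diag}(B)N^T$, it follows that $\tilde P=0$. LaSalle's invariance principle completes the proof. ■

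### B. Proof of Lemma 5

Let $Z_F$ be the matrix whose columns are the indicator vectors of the components of $F$. For every weighted multigraph and every $n\times n$ matrix $Y$,
$$\det(L+Y)=\sum_F\Big(\prod_{e\in F}b_e\Big)\det(Z_F^TYZ_F).\tag{17}$$
We use induction on the number of edges. The claim is clear without edges, and loops affect neither side. For an edge $e=(i,j)$, write $L=L'+b_e(e_i-e_j)(e_i-e_j)^T$. Congruence by the unimodular matrix $[\,e_i\ \ Z_{\{e\}}\,]$ moves $b_e$ into the first diagonal entry only. Hence
$$\det(L+Y)=\det(L'+Y)+b_e\det\big(Z_{\{e\}}^T(L'+Y)Z_{\{e\}}\big).$$
The matrix $Z_{\{e\}}^TL'Z_{\{e\}}$ is the Laplacian of the graph with $e$ contracted. By induction, the two terms account for the forests without and with $e$. This proves (17).

Now take $Y=tA^{1/2}(I+V)A^{1/2}$, for an arbitrary matrix $V$. Then
$$\det(L+Y)=\det(L+tA)\det(I+VK_t),$$
$$\det(Z_F^TYZ_F)=\det(I+V\Pi)\prod_Tt\,a(T).$$
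Dividing (17) by its value at $V=0$ gives
$$\mathbb E\det(I+V\Pi)=\det(I+VK_t).$$
The terms linear in $V$ give $\mathbb E\Pi=K_t$. For $V=\sigma uu^T+\tau zz^T$, the coefficient of $\sigma\tau$ gives
$$\mathbb E\big[(u^T\Pi u)(z^T\Pi z)-(u^T\Pi z)^2\big]=(u^TK_tu)(z^TK_tz)-(u^TK_tz)^2.$$
Therefore
$$\operatorname{Var}(u^T\Pi z)=\mathbb E\big[(u^T\Pi u)(z^T\Pi z)\big]-(u^TK_tu)(z^TK_tz).$$
Using $u^T\Pi u\le u^Tu$ and $z^T\Pi z\ge0$ yields (9). ■

### C. Proof of Proposition 8

The new objective is (3) with $X$ replaced by a matrix $X'$ satisfying $X\preceq X'\preceq WX$. Its optimum is $J'=\operatorname{tr}(\Sigma K')\ge J^*$, where $K'=v_0v_0^T+X'(I+X')^{-1}$. Scale the loads so that $I\preceq\Sigma\preceq HI$, and use (8) with $t=r=\sqrt{HW}$. As before, the mean cost is at most $rJ^*\le rJ'$.

Write $X'=X_1+X_2$, where $X_1$ and $X_2$ replace each eigenvalue $x$ of $X'$ by $\min\{x,1\}$ and $(x-1)_+$, respectively. Since $X_1\preceq2K'$ and $X_1\preceq I$,
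$$(z-\Pi z)^TX_1(z-\Pi z)\le4z^TK'z+2\|\Pi z\|^2.$$
So $X_1$ contributes at most $(4+2r)J'$. The contribution of $X_2$ is at most
$$H\operatorname{tr}\big(X_2(I+rX)^{-1}\big)\le H\operatorname{tr}\big(X_2(I+rX'/W)^{-1}\big)\le\frac{HW}r\operatorname{tr}K'\le rJ'.$$
The middle step uses $(x-1)_+/x\le x/(1+x)$. The total is at most $(4r+4)J'\le8rJ'$. ■

### D. Proof of Lemma 9

(a) The matrix $I+L$ is an irreducible nonsingular M-matrix, so $G$ has positive entries. Its rows sum to one because $(I+L)\mathbf 1=\mathbf 1$. For $v\ne c$, we have $(1+L_{vv})G_{cv}=\sum_ub_{vu}G_{cu}$. Hence the vector $Ge_c$ attains its maximum at $c$. Symmetry gives the other bound.

(b) Assume $c\ne v$, and put $\Delta=g_cg_v-G_{cv}^2>0$. Let $h$ satisfy $h(v)=1$, $h(c)=0$, and $Lh=0$ elsewhere. Then $h\ge0$ and $(Lh)_c=-1/R_{cv}$.

The vector $f=G(g_ce_v-G_{cv}e_c)/\Delta$ agrees with $h$ at $c$ and $v$. At all other buses, $(I+L)(h-f)=h\ge0$. Thus $h-f$ has no negative minimum, and $h-f\ge0$. Since it vanishes at $c$,
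$$0\ge\big((I+L)(h-f)\big)_c=-\frac1{R_{cv}}+\frac{G_{cv}}\Delta.$$
It follows that $G_{cv}R_{cv}\le\Delta\le g_cg_v$.

(c) By Proposition 1, $J(e_c,Ge_c)=g_c$. The line flow of this dispatch comes from a potential, so it has no directed cycle. It therefore decomposes into directed paths ending at $c$, with total weight $G_{cu}$ starting at each $u\ne c$.

Keep only the generation in $V$ and the paths starting in $V$. No generation level or line flow grows in magnitude. By Thomson's principle [14], the physical flow minimizes $\sum_eP_e^2/b_e$ among all flows with the same injections. The value of the resulting balanced pair is therefore at most $g_c$. ■
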